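# Multiplicative deconvolution of a survival function without smoothness: the price of an unknown ordinary smooth error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the survival function of a positive random variable $X$ in $\mathbb L^2(dx/x)$ from $n$ copies of $Y=XU$ and $m$ independent copies of the error $U$. On $X$ we assume only a bound on $\mathbb E|\log X|$. We assume that $\log U$ has a bounded density and a bounded first absolute moment, and that the Mellin transform of $U$ has no zeros and decays like $|t|^{-\gamma}$, $\gamma\ge1$. For classes of sufficiently large radius, the minimax risk is of order

$$(n\wedge m)^{-2/(2\gamma+1)}+(n\wedge m)^{-1/(2\gamma-1)}+(nm)^{-1/(4\gamma-1)},$$

up to a logarithmic factor if $\gamma=3/2$. The last term couples the two samples. Because of it, for every $\gamma>1$ an error sample of size $m=n$ is polynomially worse than knowledge of the error distribution. Estimators that discard the frequencies at which the empirical error transform is below its noise level miss the minimax rate by a polynomial factor. For $m\ge n$, a corrected least squares estimator without tuning parameters attains it up to logarithmic factors.

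## 1 Introduction

Let $X$ and $U$ be independent positive random variables with unknown distributions. We observe an i.i.d. sample of size $n$ from $Y=XU$ and an independent i.i.d. sample of size $m$ from $U$. Our target is the survival function $S^X(x)=\mathbb P(X\ge x)$, and we ask how much is lost by having to learn the error distribution.

For uniform $U$ this is the multiplicative censoring model of Vardi (1989). For a general known error, the Mellin transform turns the model into the product $\mathrm M_Y=\mathrm M_X\mathrm M_U$. Belomestny and Goldenshluger (2020) and Brenner Miguel, Comte and Johannes (2021) use this to estimate the density, and Brenner Miguel and Phandoidaen (2022) to estimate the survival function. An error sample is considered in the additive model by Neumann (1997), Johannes (2009), Comte and Lacour (2011) and Johannes and Schwarz (2013). Brenner Miguel, Johannes and Siebel (2023), our starting point, derive global upper bounds for the density and the survival function in the multiplicative model. They leave open whether the dependence on $m$ is optimal. Johannes and Siebel (2026) treat linear functionals.

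These works on unknown errors share two features. The estimators divide by the empirical transform of the error where it exceeds its noise level, and ignore the other frequencies. The rates consist of one term in $n$ and one term in $m$, and $m\ge n$ restores the known-error oracle rate. The smaller sample size also governs the pointwise rates of Dattner, Reiß and Trabs (2016) for locally smooth distribution functions. Likewise, the larger noise level governs the Besov rates of Hoffmann and Reiß (2008) for noisy elliptic operators.

We show that neither feature persists when $S^X$ is not assumed to be smooth. We work under a bound on $\mathbb E|\log X|$, with the ordinary smooth errors of order $\gamma\ge1$ specified in Assumption A, and with classes of sufficiently large radius. Theorem 4.3 gives the minimax risk for all $n$ and $m$, up to constants if $\gamma\neq3/2$ and up to a logarithm otherwise. It contains the term $(nm)^{-1/(4\gamma-1)}$. For $\gamma=2$ and $m=n$, the thresholded quotient cannot beat $n^{-1/4}$, the minimax risk is $n^{-2/7}$, and the known-error risk is $n^{-1/3}$. Reaching the last one requires $m\gtrsim n^{4/3}$. After taking logarithms, all results apply to additive deconvolution of a distribution function.

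The new term has a simple origin. The product $\overline{\widehat{\mathrm M}_U}\,\widehat{\mathrm M}_Y$ of the empirical transforms has mean $|\mathrm M_U|^2\mathrm M_X$, in which the phase of $\mathrm M_U$ has cancelled. It can therefore be pooled over frequencies that are individually useless. On a band of width $T$ around frequency $T$, the pooled signal is at most of order $T^{1-2\gamma}$, while the product of the two noises contributes $\sqrt{T/(nm)}$. These balance at $T^{4\gamma-1}=nm$.

This mechanism is familiar from regression with many weak instruments (Bekker, 1994; Chao and Swanson, 2005), and our contrast resembles that of Anderson and Rubin (1949). Selection by pairwise comparisons follows Birgé (1983) and Yatracos (1985). The gain of nonlinear over linear methods for a known operator goes back to Donoho (1995). Our data-driven estimator adapts the corrected least squares idea of Loh and Wainwright (2012).

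Section 2 states the assumptions and the limits of the thresholded quotient. Section 3 constructs the estimator and bounds its risk. Section 4 contains the lower bound and the main result, and Section 5 treats data-driven estimation. Longer proofs are in the appendix.

## 2 Model assumptions and background

### 2.1 The model and the (empirical) Mellin transform

Let $F$ be the law of $\log X$ and $g$ the density of $\log U$. For a finite measure or integrable function $H$ on $\mathbb R$, put $\mathrm M_H(t):=\int e^{\iota2\pi tx}H(dx)$. Then $\mathrm M_X(t):=\mathbb E[X^{\iota 2\pi t}]=\mathrm M_F(t)$ is the Mellin transform on the line with real part one. Similarly $\mathrm M_U=\mathrm M_g$ and $\mathrm M_Y=\mathrm M_X\mathrm M_U$. Write $\langle t\rangle:=1\vee|t|$.

**Assumption A.** Let $\gamma\ge1$, $L\ge1$ and $n,m\ge4$.

i) $F$ belongs to the set $\mathcal F(L)$ of all probability measures with $\int|x|F(dx)\le L$.

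ii) $g$ belongs to the set $\mathcal G^\gamma(L)$ of densities with $g\le L$, $\int|x|g(x)dx\le L$ and

$$L^{-1}\langle t\rangle^{-\gamma}\le|\mathrm M_g(t)|\le L\langle t\rangle^{-\gamma},\qquad t\in\mathbb R.\tag{o.s.}$$

The law of $X$ may have atoms or a singular part. Uniform errors on $(0,1)$ and Pareto errors have $\gamma=1$, and $\mathrm{Beta}(1,k)$ errors have $\gamma=k$.

The function $x\mapsto S^X(e^x)-\mathbb 1_{\{x\le0\}}$ has transform $(\mathrm M_X(t)-1)/(\iota2\pi t)$. Inverting this relation turns an estimator $\widehat{\mathrm M}$ of $\mathrm M_X$ into an estimator $\widehat S$. By Plancherel's identity,

$$\int_0^\infty|\widehat S-S^X|^2\,\frac{dx}x=\|\widehat{\mathrm M}-\mathrm M_X\|_{\mathrm v}^2:=\int_{\mathbb R}\frac{|\widehat{\mathrm M}(t)-\mathrm M_X(t)|^2}{(2\pi t)^2}\,dt .$$

This scale-invariant loss is the limiting case $c=1$ of the loss in Brenner Miguel, Johannes and Siebel (2023). The minimax risks for unknown and known error are

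$$\mathcal R_{n,m}:=\inf_{\widehat{\mathrm M}}\sup_{F,g}\mathbb E\|\widehat{\mathrm M}-\mathrm M_X\|_{\mathrm v}^2,\qquad \mathcal R_n:=\sup_g\inf_{\widehat{\mathrm M}}\sup_F\mathbb E\|\widehat{\mathrm M}-\mathrm M_X\|_{\mathrm v}^2,$$

where $F$ ranges over $\mathcal F(L)$ and $g$ over $\mathcal G^\gamma(L)$.

**Notation 2.1.** Put $N:=n\wedge m$, $n_Y:=n$ and $n_U:=m$. For $V\in\{Y,U\}$ let $\widehat{\mathrm M}_V(t):=n_V^{-1}\sum_iV_i^{\iota2\pi t}$ and $\xi_V:=\widehat{\mathrm M}_V-\mathrm M_V$. Superscripts $(1)$ and $(2)$ denote these quantities computed from the two halves of the sample.

We use the bands $B_0:=[-1,1]$ and $B_j:=\{2^{j-1}<|t|\le2^j\}$, $j\ge1$, and write $\|\cdot\|_j$ for the norm of $\mathbb L^2(B_j)$. Whenever a level $j$ is given, $T:=2^j$. The rates are

$$\Phi(n,m):=N^{-\frac2{2\gamma+1}}+N^{-\frac1{2\gamma-1}}+(nm)^{-\frac1{4\gamma-1}},\qquad \overline\Phi(n,m):=\Phi(n,m)+\mathbb 1_{\{\gamma=3/2\}}\frac{\log N}{\sqrt N}.$$

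Positive constants $c,C$ may change from line to line. They depend only on $\gamma$ and $L$ unless stated otherwise.

We fix two auxiliary functions.

- $\Lambda$ is a real even Schwartz function with $\mathrm M_\Lambda\ge0$, $\mathrm M_\Lambda=1$ on $[-\frac14,\frac14]$ and $\mathrm M_\Lambda=0$ outside $[-\frac12,\frac12]$.
- $w$ is the density proportional to $\big(\frac{\sin x}x\big)^4+\big(\frac{\cos x}{x+\pi/2}\big)^4$. It satisfies $w(x)\asymp\langle x\rangle^{-4}$ and $\mathrm M_w=0$ outside $[-1,1]$.

### 2.2 Quotient estimators

Let $\widetilde{\mathrm M}_X(t)$ be the point of the closed unit disc nearest to $\widehat{\mathrm M}_Y(t)/\widehat{\mathrm M}_U(t)$, and zero if the denominator vanishes. We use this estimator at low frequencies.

**Lemma 2.2 (Low frequencies).** Under Assumption A, for all $j\ge0$,
$$\mathbb E\|(\widetilde{\mathrm M}_X-\mathrm M_X)\mathbb 1_{B_j}\|_{\mathrm v}^2\le CT^{2\gamma-1}/N .$$

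*Proof.* Since $|\mathrm M_X|\le1$, we have $|\widehat{\mathrm M}_U||\widetilde{\mathrm M}_X-\mathrm M_X|\le|\xi_Y|+|\xi_U|$. Hence $|\mathrm M_U||\widetilde{\mathrm M}_X-\mathrm M_X|\le|\xi_Y|+3|\xi_U|$. Moreover $\mathbb E|\xi_V|^2=(1-|\mathrm M_V|^2)/n_V$, which gives the claim for $j\ge1$. For $j=0$ use also $\int(1-|\mathrm M_V|^2)(2\pi t)^{-2}dt=\frac12\mathbb E|\log V_1-\log V_2|\le2L$. ∎

For every cut-off, including a data-driven one, the estimator of Brenner Miguel, Johannes and Siebel (2023) vanishes outside $\mathfrak M:=\{t:N|\widehat{\mathrm M}_U(t)|^2\ge1\}$. This property alone limits the rate.

**Proposition 2.3 (Cost of thresholding).** Let $X\equiv1$, let $g\in\mathcal G^\gamma(L)$, and let $m$ exceed a universal constant. Every estimator $\widehat{\mathrm M}$ that vanishes outside $\mathfrak M$ satisfies $\mathbb E\|\widehat{\mathrm M}-\mathrm M_X\|_{\mathrm v}^2\ge cN^{-1/(2\gamma)}$.

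*Proof.* For $|t|\ge(2L\sqrt N)^{1/\gamma}$, the event $\sqrt m|\xi_U(t)|<\frac12$ implies $t\notin\mathfrak M$. The summands of $\xi_U(t)$ are bounded by $2$. So the central limit theorem in $\mathbb R^2$, applied to a fixed smooth test function, holds uniformly in $t$ and $g$. A centred normal law with total variance at most one gives the disc of radius $\frac14$ a probability bounded away from zero. Thus $\mathbb P(t\notin\mathfrak M)\ge c$ for these $t$. Since $\mathrm M_X=1$, integration against $(2\pi t)^{-2}$ proves the claim. ∎

## 3 Estimation strategy for unknown error density

We estimate $\mathrm M_X$ band by band. The relevant noise level and accuracy on $B_j$ are given by

$$\epsilon_j^2:=\frac{T^{2\gamma-1}}N+\frac{T^{4\gamma-1}}{nm},\qquad\delta_j^2:=T\epsilon_j .$$

Let $J$ be the largest $j$ with $\epsilon_j\le1$. Since $\gamma\ge1$,

$$\epsilon_j^2\ge T/N\qquad\text{and}\qquad\epsilon_{j-i}\le2^{-i/2}\epsilon_j\quad(0\le i\le j).\tag{3.1}$$

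In particular $2^J\le N$.

### 3.1 Discretisation

Fix $j\le J$. For $F\in\mathcal F(L)$ and $k\in\mathbb Z$ let $a_k(F):=\int\Lambda(4Tx-k)F(dx)$. Let $z_k(F)$ be $a_k(F)/\epsilon_j$ rounded towards zero to an integer, and put

$$\theta_j[F](t):=\epsilon_j\sum_kz_k(F)e^{\iota2\pi tk/(4T)},\qquad t\in B_j .$$

**Lemma 3.1 (Approximation).** For $F\in\mathcal F(L)$,
$$\sum_k|a_k(F)|(1+|k|/T)\le C,\qquad|\theta_j[F]|\le C,\qquad\|\theta_j[F]-\mathrm M_F\|_j\le C\delta_j .$$
The set $\theta_j[\mathcal F(L)]$ is finite.

*Proof.* The first bound follows from the decay of $\Lambda$ and the moment condition. It implies the second bound and the finiteness. Poisson summation gives $\mathrm M_F(t)=\sum_ka_ke^{\iota2\pi tk/(4T)}$ for $|t|\le T$. Parseval's identity on $[-2T,2T]$ then yields
$$\|\theta_j[F]-\mathrm M_F\|_j^2\le4T\sum_k(a_k-\epsilon_jz_k)^2\le4T\epsilon_j\sum_k|a_k|.\qquad∎$$

A direct count of the candidates would cost a logarithm for the position of each non-zero coefficient. But a positive measure cannot carry a concentrated mass without showing it at lower frequencies. The next lemma uses this to remove the logarithm. It is proved in Appendix A.

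**Lemma 3.2 (Local entropy).** Let $F\in\mathcal F(L)$, $R\ge2$ and $j\le J$. Let $\mathcal A$ be the set of $F_1\in\mathcal F(L)$ with $\|\mathrm M_{F_1}-\mathrm M_F\|_i\le R\delta_i$ for all $i<j$. Then $\log\#\theta_j[\mathcal A]\le C\epsilon_j^{-1}\log R$.

### 3.2 A contrast without division

For a function $\theta$ on $B_j$ put

$$\widehat Q_\theta:=\overline{\big(\widehat{\mathrm M}_Y^{(1)}-\theta\widehat{\mathrm M}_U^{(1)}\big)}\,\big(\widehat{\mathrm M}_Y^{(2)}-\theta\widehat{\mathrm M}_U^{(2)}\big).$$

We compare two candidates $\theta,\vartheta$ through

$$\widehat K(\theta,\vartheta):=\int_{B_j\cap\{|\theta|\ge|\vartheta|\}}\big(\widehat Q_\vartheta-q\widehat Q_\theta\big)\,dt,\qquad q:=\frac{m+n|\vartheta|^2}{m+n|\theta|^2}.$$

Note that $0<q\le1$ on the domain of integration. Under $(F,g)$ the expectation of $\widehat K$ is

$$K_{F,g}(\theta,\vartheta):=\int_{B_j\cap\{|\theta|\ge|\vartheta|\}}|\mathrm M_g|^2\big(|\mathrm M_F-\vartheta|^2-q|\mathrm M_F-\theta|^2\big)\,dt .$$

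The weight $q$ is chosen so that every product of two noises enters at the scale $(nm)^{-1/2}$, however unbalanced the sample sizes are. This leads to the following bound, proved in Appendix A.

**Proposition 3.3 (Concentration inequality).** Under Assumption A let $j\le J$, $\theta,\vartheta\in\theta_j[\mathcal F(L)]$ and $x\ge1$. With probability at least $1-Ce^{-x/\epsilon_j}$,
$$|(\widehat K-K_{F,g})(\theta,\vartheta)|\le Cx^2\,T^{-2\gamma}\delta_j\big(\|\theta-\vartheta\|_j+\delta_j\big).$$

### 3.3 The estimator and its risk

**Definition 3.4 (Estimator).** Fix $\kappa\ge2$ and put $\mathcal C_{-1}:=\mathcal F(L)\times\mathcal G^\gamma(L)$. For $j=0,\dots,J$ let $\Theta_j:=\{\theta_j[F_1]:(F_1,g_1)\in\mathcal C_{j-1}\}$. Let $\mathcal C_j$ consist of those $(F_1,g_1)\in\mathcal C_{j-1}$ for which

$$|(\widehat K-K_{F_1,g_1})(\theta,\vartheta)|<\kappa\,T^{-2\gamma}\delta_j\big(\|\theta-\vartheta\|_j+\delta_j\big)\quad\text{for all }\theta,\vartheta\in\Theta_j.\tag{3.2}$$

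Let $\widehat\theta_j$ be the first element of $\{\theta_j[F_1]:(F_1,g_1)\in\mathcal C_j\}$ in a fixed order, and $\widehat\theta_j:=0$ if $\mathcal C_j$ is empty. Define $\widehat{\mathrm M}_X$ to be

- $\widetilde{\mathrm M}_X$ on $B_0$ and on the bands with $T\epsilon_j\le1$,
- $\widehat\theta_j$ on the other bands with $j\le J$,
- zero elsewhere.

Each $\widehat\theta_j$ is determined by whether finitely many statistics lie in certain open sets, so the estimator is measurable.

**Lemma 3.5 (Diameter).** If $(F_1,g_1),(F_2,g_2)\in\mathcal C_j$, then $\|\mathrm M_{F_1}-\mathrm M_{F_2}\|_j\le C\kappa\delta_j$.

*Proof.* Put $\theta:=\theta_j[F_1]$, $\vartheta:=\theta_j[F_2]$ and $\Delta:=\theta-\vartheta$. We have $|\mathrm M_{F_1}-\vartheta|^2\ge\frac12|\Delta|^2-|\mathrm M_{F_1}-\theta|^2$. Hence (o.s.) and Lemma 3.1 give

$$T^{2\gamma}K_{F_1,g_1}(\theta,\vartheta)\ge c\|\Delta\mathbb 1_{\{|\theta|\ge|\vartheta|\}}\|_j^2-C\delta_j^2,\qquad T^{2\gamma}K_{F_2,g_2}(\theta,\vartheta)\le C\delta_j^2 .$$

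Both pairs satisfy (3.2), so $\|\Delta\mathbb 1_{\{|\theta|\ge|\vartheta|\}}\|_j^2\le C\kappa\delta_j(\|\Delta\|_j+\delta_j)$. Exchanging the pairs gives the same bound on $\{|\vartheta|\ge|\theta|\}$. Adding the two bounds yields $\|\Delta\|_j\le C\kappa\delta_j$, and Lemma 3.1 completes the proof. ∎

**Theorem 3.6 (Risk bound).** There is $\kappa=\kappa(\gamma,L)$ such that, under Assumption A,

$$\mathbb E\|\widehat{\mathrm M}_X-\mathrm M_X\|_{\mathrm v}^2\le C\sum_{j\ge0}\min\{\epsilon_j^2,\,2^{-j}\epsilon_j,\,2^{-j}\}\le C\,\overline\Phi(n,m).\tag{3.3}$$

*Proof.* Let $r_j$ be the $j$-th summand, and let $\Omega_j$ be the event that the true pair lies in $\mathcal C_j$. On $\Omega_{j-1}$, Lemmas 3.5 and 3.2 show that $\Theta_j$ lies in a deterministic subset of $\theta_j[\mathcal F(L)]$ with at most $\exp(C_0\epsilon_j^{-1}\log\kappa)$ elements. Here $C_0$ does not depend on $\kappa$.

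Apply Proposition 3.3 to all pairs from this subset, with $x:=1+2C_0\log\kappa$. Fix $\kappa$ so large that the factor $Cx^2$ in that proposition is smaller than $\kappa$. The union bound gives

$$\mathbb P(\Omega_{j-1}\setminus\Omega_j)\le Ce^{-1/\epsilon_j}\le C\epsilon_j^2 .$$

A band on which $\widetilde{\mathrm M}_X$ is used contributes at most $Cr_j$ by Lemma 2.2. A band with $j>J$ contributes at most $C2^{-j}=Cr_j$. On any other band the loss is at most $CT^{-2}\delta_j^2=Cr_j$ on $\Omega_j$, by Lemma 3.5, and it never exceeds $C2^{-j}$. Splitting according to the first level $i$ at which the true pair is lost, the events $\Omega_j^c$ contribute in total at most

$$C\sum_{i\le J}\mathbb P(\Omega_{i-1}\setminus\Omega_i)\sum_{j\ge i}2^{-j}\le C\sum_{i\le J}2^{-i}\epsilon_i^2\le C\sum_ir_i .$$

This proves the first inequality.

For the second, it suffices to replace $\epsilon_j^2$ by $T^\nu/y$, where $(\nu,y)$ is $(2\gamma-1,N)$ or $(4\gamma-1,nm)$. The summands then increase geometrically up to $T=y^{1/(\nu+2)}$, where they have size $y^{-2/(\nu+2)}$. They decrease geometrically beyond $T=y^{1/\nu}$, where they have size $y^{-1/\nu}$. In between they form a geometric sequence with ratio $2^{\nu/2-1}$. So the sum is at most $C(y^{-2/(\nu+2)}+y^{-1/\nu})$ if $\nu\ne2$, and at most $Cy^{-1/2}\log y$ if $\nu=2$. For $\nu=4\gamma-1>2$ the term $y^{-1/\nu}$ dominates. ∎

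## 4 Minimax optimal rates

For the lower bound we give $\mathrm M_U$ random signs on one band. Under our two hypotheses each sample separately has the same law, so only the dependence between the samples can distinguish them. The following lemma bounds this dependence by the product of the two signal strengths. It does not require either sample to be uninformative.

**Lemma 4.1 (Two samples with common signs).** Let $\omega$ be uniform on $\{-1,1\}^D$. Given $\omega$, draw two independent i.i.d. samples of sizes $n_1,n_2$ from densities $p^1_\omega,p^2_\omega$. Suppose that $\omega\mapsto p^i_\omega$ extends affinely to $[-1,1]^D$, and that on this cube $n_i\chi^2(p^i_\omega,p^i_0)\le\beta_i|\omega|_2^2$ for $i=1,2$. Let $P$ be the joint law of the samples and $P_1$ the law of the first sample. If $\beta_2\le\beta_1$, then
$$\mathrm{KL}\big(P\,\|\,P_1\otimes(p_0^2)^{\otimes n_2}\big)\le4D\beta_1\beta_2 .$$

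*Proof.* Let $\bar\omega_i$ be the posterior mean of $\omega$ given the first sample and the first $i-1$ observations of the second. By affinity, the next observation has conditional density $p^2_{\bar\omega_i}$. The chain rule and $\mathrm{KL}\le\chi^2$ bound the divergence by $\beta_2\max_i\mathbb E|\bar\omega_i|_2^2$.

Let $\pi$ be the uniform law and $\varrho$ any law on $\{-1,1\}^D$, with mean $\bar\omega$. The variational formula for the entropy gives
$$\mathrm{KL}(\varrho\|\pi)\ge|\bar\omega|_2^2-\log\mathbb E_\pi e^{\langle\bar\omega,\omega\rangle}\ge\tfrac12|\bar\omega|_2^2 .$$
Applied to the posterior, this shows that $\mathbb E|\bar\omega_i|_2^2$ is at most twice the mutual information between $\omega$ and all the data. That information is at most the average divergence of the data law from its value at $\omega=0$, hence at most $D(\beta_1+\beta_2)\le2D\beta_1$. ∎

The lower bound, proved in Appendix B, holds in every fixed neighbourhood of a regular error density.

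**Proposition 4.2 (Lower bound).** Let $\gamma\ge1$. Let $g_*$ belong to some class $\mathcal G^\gamma(L_*)$, and suppose that the first four derivatives of $\mathrm M_{g_*}$ are $O(\langle t\rangle^{-\gamma})$. There is $L_0=L_0(g_*)$ such that for all $L\ge L_0$, $r>0$ and $n,m\ge4$,

$$\inf_{\widehat{\mathrm M}}\ \sup\Big\{\mathbb E\|\widehat{\mathrm M}-\mathrm M_X\|_{\mathrm v}^2:\ F\in\mathcal F(L),\ g\in\mathcal G^\gamma(L),\ \|g-g_*\|_{\mathbb L^1}\le r\Big\}\ge c(g_*,r)\,\Phi(n,m).$$

Moreover $\mathcal R_n\ge c(g_*)\big(n^{-2/(2\gamma+1)}+n^{-1/(2\gamma-1)}\big)$.

**Theorem 4.3 (Main result).** For every $\gamma\ge1$ there is $L_0(\gamma)$ such that for all $L\ge L_0(\gamma)$ and $n,m\ge4$,
$$c\,\Phi(n,m)\le\mathcal R_{n,m}\le C\,\overline\Phi(n,m).$$
In particular $\mathcal R_{n,n}\asymp n^{-2/(4\gamma-1)}$. If $\gamma\ne3/2$, then

$$\mathcal R_{n,m}\asymp N^{-\frac2{2\gamma+1}}+N^{-\frac1{2\gamma-1}}+(nm)^{-\frac1{4\gamma-1}},\qquad\mathcal R_n\asymp n^{-\frac2{2\gamma+1}}+n^{-\frac1{2\gamma-1}},$$

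and $\mathcal R_{n,m}=O(\mathcal R_n)$ holds along a sequence $m=m(n)$ if and only if

$$m\gtrsim n^{\alpha},\qquad\alpha:=\min\Big\{\frac{6\gamma-3}{2\gamma+1},\frac{2\gamma}{2\gamma-1}\Big\}.$$

If $\gamma=3/2$, then $cn^{-1/2}\le\mathcal R_n\le Cn^{-1/2}\log n$.

*Proof.* Combine Theorem 3.6 with Proposition 4.2 for $-\log U\sim\Gamma(\gamma,1)$, where $\mathrm M_{g_*}(t)=(1+\iota2\pi t)^{-\gamma}$. If $g$ is known, we can simulate an error sample of size $n^2$ and average the estimator over the simulation. By convexity of the loss this gives the upper bounds on $\mathcal R_n$.

For $\gamma\neq3/2$, the condition $(nm)^{-1/(4\gamma-1)}=O(\mathcal R_n)$ is equivalent to $m\gtrsim n^\alpha$. Since $\alpha\ge1$, it also implies $N\asymp n$. ∎

We have $\alpha>1$ for every $\gamma>1$. Table 1 compares the worst-case rates. Its first risk column is the lower bound of Proposition 2.3.

| $\gamma$ | Thresholded quotient, $m=n$ | Minimax, $m=n$ | Known error | Required $m$ |
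|---|---|---|---|---|
| $1$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n$ |
| $2$ | $n^{-1/4}$ | $n^{-2/7}$ | $n^{-1/3}$ | $n^{4/3}$ |
| $3$ | $n^{-1/6}$ | $n^{-2/11}$ | $n^{-1/5}$ | $n^{6/5}$ |

*Table 1*

The product term is the price of the unknown phase of $\mathrm M_U$. It disappears if $\log U$ is known to be symmetric.

**Proposition 4.4 (Symmetric errors).** Let $\gamma>1$, $\gamma\neq3/2$. If $\mathcal G^\gamma(L)$ is restricted to even densities, the minimax risk is at most $C(N^{-2/(2\gamma+1)}+N^{-1/(2\gamma-1)})$.

*Proof.* Now $\mathrm M_g$ is real and has no zeros, so it is positive. Repeat Section 3 for the restricted class with $\epsilon_j^2:=T^{2\gamma-1}/N$, which satisfies (3.1), and with
$$\widehat K(\theta,\vartheta):=T^{-\gamma}\int_{B_j}(\widehat{\mathrm M}_Y-\vartheta\widehat{\mathrm M}_U)\overline\Delta\,dt,\qquad\Delta:=\theta-\vartheta .$$
Proposition 3.3 then follows directly from (A.2) below. In the proof of Lemma 3.5 we now have $T^{2\gamma}\operatorname{Re}K_{F_1,g_1}\ge c\|\Delta\|_j^2-C\delta_j\|\Delta\|_j$ and $T^{2\gamma}|K_{F_2,g_2}|\le C\delta_j\|\Delta\|_j$, so its conclusion holds. The proof of Theorem 3.6 applies unchanged. ∎

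## 5 Data driven estimation

The estimator of Section 3 uses $\gamma$ and $L$. Knowledge of $\gamma$ can be replaced by an upper bound at no cost in the rate. The proofs for this section are in Appendix C.

**Proposition 5.1 (Unknown decay).** Given $L$ and $\bar\gamma$, there is one estimator whose risk under Assumption A is at most $C(\gamma,\bar\gamma,L)\,\overline\Phi(n,m)$ for every $\gamma\in[1,\bar\gamma]$.

That estimator is not designed for computation. We now give a simple one which uses neither $\gamma$ nor $L$. Put
$$\widehat\mu:=\operatorname{Re}\big(\overline{\widehat{\mathrm M}{}^{(1)}_U}\,\widehat{\mathrm M}^{(2)}_U\big),\qquad\widehat\zeta:=\overline{\widehat{\mathrm M}{}^{(1)}_U}\,\widehat{\mathrm M}_Y .$$
These are unbiased for $\mu:=|\mathrm M_U|^2$ and $\zeta:=\mu\mathrm M_X$. For a probability measure $H$ consider the corrected least squares contrast
$$\Upsilon_j(H):=\int_{B_j}\big(\widehat\mu|\mathrm M_H|^2-2\operatorname{Re}(\widehat\zeta\,\overline{\mathrm M_H})\big)\,dt .$$
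It need not be convex, but any approximately stationary point will do.

**Definition 5.2 (Corrected least squares).** For each $j\ge1$ with $T\le N$, choose measurably a probability measure $H_j$ such that

$$\sup_{x\in\mathbb R}\ \operatorname{Re}\int_{B_j}\big(\widehat\zeta-\widehat\mu\mathrm M_{H_j}\big)(t)\,\overline{\big(e^{\iota2\pi tx}-\mathrm M_{H_j}(t)\big)}\,dt\le\frac1N.\tag{5.1}$$

Let $\widehat{\mathrm M}^{\rm LS}$ equal $\widetilde{\mathrm M}_X$ on $B_0$, $\mathrm M_{H_j}$ on these bands, and zero elsewhere.

The algorithm of Frank and Wolfe (1956) finds such a measure. If (5.1) fails at $x$, mix the current measure with the point mass at $x$, giving the latter weight $1/(4TN)$. This lowers $\Upsilon_j$ by at least $1/(4TN^2)$. Since $|\Upsilon_j|\le3T$, at most $24T^2N^2$ steps are needed, each a one-dimensional search.

**Theorem 5.3 (Data driven risk bound).** Under Assumption A,
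$$\mathbb E\|\widehat{\mathrm M}^{\rm LS}-\mathrm M_X\|_{\mathrm v}^2\le C\sqrt{\log N}\ \overline\Phi(N,m).$$

**Remark 5.4.** For $m\ge n$ and $\gamma\ne3/2$, this is the rate of Theorem 4.3 up to the factor $\sqrt{\log n}$. For $m<n$ the bound is $m^{-2/(4\gamma-1)}\sqrt{\log m}$. This need not be optimal, but it is polynomially smaller than the lower bound of Proposition 2.3. We have not treated $\gamma<1$, super smooth errors or other weights in the loss. We also do not decide whether the logarithm at $\gamma=3/2$ is needed.

# Appendix

## A Proofs of Section 3

We use the inequality of Talagrand (1996) in the following form; see Birgé and Massart (1998, Corollary 2).

**Lemma A.1 (Talagrand's inequality).** Let $Z_1,\dots,Z_l$ be i.i.d. Let $\varphi$ range over a countable class of real functions with $|\varphi|\le b$ and $\mathbb E\varphi(Z_1)^2\le\sigma^2$. Put $\Sigma:=\sup_\varphi|l^{-1}\sum_i\varphi(Z_i)-\mathbb E\varphi(Z_1)|$. There is a universal constant $C$ such that for $y>0$, with probability at least $1-3e^{-y}$,
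$$\Sigma\le2\mathbb E\Sigma+C\big(\sigma\sqrt{y/l}+by/l\big).$$

**Proof of Lemma 3.2.** Write $\epsilon:=\epsilon_j$ and $x_k:=k/(4T)$. For $1\le i\le j$ put $T_i:=2^{-i}T$ and $W_iH(x):=\int w(T_i(x-y))H(dy)$. Partition $\mathbb Z$ into blocks of $2^i$ consecutive integers.

If $k^*$ belongs to a block $I$, the decay of $\Lambda$ gives $\sum_{k\in I}|\Lambda(u-k)|\le C\langle2^{-i}(u-k^*)\rangle^{-4}$. Hence, for every probability measure $H$,

$$\sum_{k\in I}|a_k(H)|\le C_1W_iH(x_{k^*}).\tag{A.1}$$

Define $D_i:=\{k:W_iF(x_k)\ge\epsilon/(2C_1)\}$. Since $\sum_kW_iF(x_k)\le C2^i$, we have $\#D_i\le C2^i/\epsilon$.

*Large coefficients lie mostly in $D_i$.* Let $F_1\in\mathcal A$ and put
$$a_k:=a_k(F_1),\qquad E_i:=\{k\notin D_i:|a_k|\ge\epsilon\},\qquad u:=W_iF_1-W_iF .$$
For $k\in E_i$, (A.1) gives $u(x_k)\ge\frac12W_iF_1(x_k)\ge\epsilon/(2C_1)$. Therefore $W_iF_1(x_k)\le Cu(x_k)^2/\epsilon$. Applying (A.1) to each block that meets $E_i$ yields
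$$\sum_{k\in E_i}|a_k|\le\frac C\epsilon\sum_I\max_{k\in I}u(x_k)^2 .$$

The blocks correspond to disjoint intervals of length $1/(4T_i)$. By the Sobolev inequality on each interval, the last sum is at most $C(T_i\|u\|_{\mathbb L^2}^2+T_i^{-1}\|u'\|_{\mathbb L^2}^2)$. Moreover $|\mathrm M_u|\le T_i^{-1}|\mathrm M_{F_1}-\mathrm M_F|\mathbb 1_{[-T_i,T_i]}$. Plancherel's identity and (3.1) therefore bound that sum by
$$\frac C{T_i}\int_{-T_i}^{T_i}|\mathrm M_{F_1}-\mathrm M_F|^2dt\le\frac{CR^2}{T_i}\sum_{l\le j-i}2^l\epsilon_l\le CR^22^{-i/2}\epsilon .$$
Together with Lemma 3.1 we obtain $\sum_{k\in E_i}|a_k|\le C\min\{1,R^22^{-i/2}\}$. The sum of these bounds over $i$ is at most $C\log R$.

*Counting.* Let $i(k)$ be the least $i\in\{1,\dots,j\}$ with $k\in D_i$, and $i(k):=j+1$ if there is none. The weights $\ell_k:=2i(k)+2\log(1+|k|/T)\ge2$ do not depend on $F_1$. They satisfy
$$\sum_ke^{-\ell_k}\le\sum_{i\le j}e^{-2i}\#D_i+Ce^{-2j}T\le C/\epsilon .$$

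Now $z_k(F_1)=0$ unless $|a_k|\ge\epsilon$, and $i(k)\le1+\sum_i\mathbb 1_{\{k\notin D_i\}}$. The previous step and Lemma 3.1 thus give $\sum_k|z_k(F_1)|\ell_k\le A:=C\epsilon^{-1}\log R$. The number of integer sequences with this property is at most
$$e^A\prod_k\sum_{z\in\mathbb Z}e^{-|z|\ell_k}\le\exp\Big(A+3\sum_ke^{-\ell_k}\Big).\qquad∎$$

**Proof of Proposition 3.3.** Put $\Delta:=\theta-\vartheta$ and $h:=1/\epsilon_j\ge1$. By (3.1), $h^2\le N$ and $Th\le N$.

*Coefficients.* On $\{|\theta|\ge|\vartheta|\}$ we have $0\le1-q\le2n|\theta||\Delta|/(m+n|\theta|^2)$. Hence $1-q\le\sqrt{n/m}\,|\Delta|$ and $(1-q)|\theta|\le2|\Delta|$. In $\widehat Q_\vartheta-q\widehat Q_\theta$, the coefficient of $\overline{\widehat{\mathrm M}{}_V^{(1)}}\widehat{\mathrm M}_W^{(2)}$ is

- $1-q$ for $(V,W)=(Y,Y)$,
- $q\theta-\vartheta=\Delta-(1-q)\theta$ for $(Y,U)$, and its conjugate for $(U,Y)$,
- $|\vartheta|^2-q|\theta|^2=-(m/n)(1-q)$ for $(U,U)$.

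Thus $\widehat K-K_{F,g}$ is a sum of four terms of the form
$$\sqrt{\frac{n_Vn_W}{nm}}\int_{B_j}\phi\,\Big(\overline{\xi_V^{(1)}}\mathrm M_W+\overline{\mathrm M_V}\,\xi_W^{(2)}+\overline{\xi_V^{(1)}}\xi_W^{(2)}\Big)dt,$$
where $\phi$ is deterministic and $|\phi|\le3|\Delta|\le C$.

*Two deviation bounds.* Let $\xi$ be a centred empirical transform based on $l\ge N/3$ copies of $V$. The density of $\log V$ is at most $L$. For $u\in\mathbb L^2(B_j)$, the variable $\int u(t)V^{\iota2\pi t}dt$ therefore has second moment at most $L\|u\|_j^2$. Its modulus is at most $\sqrt{2T}\|u\|_j$. Bernstein's inequality and $Th\le N$ give, with probability at least $1-4e^{-xh}$,

$$\Big|\int_{B_j}u\,\xi\,dt\Big|\le Cx\|u\|_j\sqrt{h/l}.\tag{A.2}$$

Next apply Lemma A.1 to the functions $V\mapsto\operatorname{Re}\int u\phi V^{\iota2\pi t}dt$, with $u$ in a countable dense subset of the unit ball of $\mathbb L^2(B_j)$. Here $\Sigma=\|\phi\xi\|_j$, $b=\|\phi\|_j$, $\sigma\le C$ and $\mathbb E\Sigma\le\|\phi\|_j/\sqrt l$. Since $h^2\le N$, with probability at least $1-3e^{-xh}$,

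$$\|\phi\xi\|_j\le Cx\big(\|\phi\|_j+\sqrt h\big)/\sqrt l.\tag{A.3}$$

*Conclusion.* Bound the two linear parts by (A.2), using $|\mathrm M_V|,|\mathrm M_W|\le CT^{-\gamma}$. For the product part, condition on the first halves, apply (A.2) with $u=\phi\overline{\xi_V^{(1)}}$, and then use (A.3). With probability at least $1-Ce^{-xh}$,
$$|\widehat K-K_{F,g}|\le Cx^2\Big\{\sqrt h\,\|\Delta\|_j\Big(\frac{T^{-\gamma}}{\sqrt N}+\frac1{\sqrt{nm}}\Big)+\frac h{\sqrt{nm}}\Big\}.$$
The inner bracket is at most $2T^{1/2-2\gamma}\epsilon_j$, and $\sqrt{hT}\,\epsilon_j=\delta_j$. Finally $h/\sqrt{nm}\le h/N\le hT^{1-2\gamma}\epsilon_j^2=T^{-2\gamma}\delta_j^2$. ∎

## B Proofs of Section 4

**Proof of Proposition 4.2.** Constants may now depend on $g_*$ and $r$, and $T$ denotes a positive integer. We use Le Cam's and Assouad's lemmas in their standard forms (Tsybakov, 2009, Chapter 2).

*Step 1: preparation.* Put $g_\circ:=(1-\tau)g_*+\tau w$, with $0<\tau\le r/3$ so small that $|\mathrm M_{g_\circ}|\ge|\mathrm M_{g_*}|/2$. For $|t|>1$ we have $\mathrm M_{g_\circ}=(1-\tau)\mathrm M_{g_*}$. Every error density used as a hypothesis will satisfy

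$$|g-g_\circ|\le\tau w/2,\qquad\tfrac12|\mathrm M_{g_\circ}|\le|\mathrm M_g|\le2|\mathrm M_{g_\circ}|.\tag{B.1}$$

This implies $g\ge\tau w/2$, $\|g-g_*\|_{\mathbb L^1}\le r$ and $g\in\mathcal G^\gamma(L_0)$ for some $L_0(g_*)$. The laws $F$ used below have uniformly bounded first absolute moments. Hence they lie in $\mathcal F(L_0)$, after enlarging $L_0$, and $F*g\ge cw$.

Since $w\asymp\langle x\rangle^{-4}$, every Schwartz function $f$ satisfies

$$\sup\frac{|f|}w\le C\max_{k\le4}\|\mathrm M_f^{(k)}\|_{\mathbb L^1},\qquad\int\frac{|f|^2}w\le C\max_{k\le2}\|\mathrm M_f^{(k)}\|_{\mathbb L^2}^2,\tag{B.2}$$

where the superscripts denote derivatives.

Let $p$ be the density proportional to $\Lambda^2$. Its transform vanishes outside $[-1,1]$ and is positive on $[-\frac12,\frac12]$. Put
$$p_T(x):=Tp(Tx),\qquad\psi(x):=p(x)\cos(6\pi x),\qquad\psi_k(x):=T\psi(Tx-k),\quad0\le k<T .$$
Each $\mathrm M_{\psi_k}$ is supported in $\{2T\le|t|\le4T\}$, and its derivatives of order at most four are bounded by $C$. Also $|\mathrm M_\psi|\ge c$ on $[\frac52,\frac72]$. Parseval's identity on $[\frac52T,\frac72T]$ gives, for $b\in\mathbb R^T$,

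$$\Big\|\sum_kb_k\mathrm M_{\psi_k}\Big\|_{\mathrm v}^2\ge c\,|b|_2^2/T.\tag{B.3}$$

*Step 2: the terms in $n$ and in $m$.* Let $F_b$ consist of an atom of mass $\frac34$ at zero and the density $\frac18(w+p_T+\sum_kb_k\psi_k)$. For a small constant $\lambda>0$ we use $b=0$ and the two families
$$\mathcal B_1:=\{\pm\lambda/T\}^T,\qquad\mathcal B_2:=\{\pm(\lambda,0,\dots,0)\}.$$
We have $\int\psi_k=0$, $T^{-1}\sum_k|\psi_k|\le Cw$ and $|\psi_0|\le p_T$. So each $F_b$ is a probability measure, and $|\mathrm M_{F_b}|\ge\frac12$. On $|t|>1$, the first four derivatives of $\mathrm M_{F_b}$ are bounded by $C$.

First take the pairs $(F_b,g_\circ)$. The law of the error sample does not depend on $b$. By (B.2), the Kullback–Leibler divergence between the data laws for $b$ and $b'$ is at most $Cn|b-b'|_1^2T^{1-2\gamma}$.

Second, following the idea of Neumann (1997), take the pairs $(F_b,g^b)$ with $\mathrm M_{g^b}:=\mathrm M_{g_\circ}\mathrm M_{F_0}/\mathrm M_{F_b}$. Now the law of $Y$ does not depend on $b$. The difference
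$$\mathrm M_{g^b}-\mathrm M_{g^{b'}}=\mathrm M_{g_\circ}\mathrm M_{F_0}\,\frac{\mathrm M_{F_{b'}}-\mathrm M_{F_b}}{\mathrm M_{F_b}\mathrm M_{F_{b'}}}$$
is Hermitian and supported in $\{2T\le|t|\le4T\}$. Its derivatives of order at most four are bounded by $C|b-b'|_1T^{-\gamma}$. The bounds (B.2) extend to functions with such transforms by approximation. They give $|g^b-g_\circ|\le C\lambda T^{1-\gamma}w$. For small $\lambda$, $g^b$ is therefore a density satisfying (B.1). They also show that the divergence between the data laws is at most $Cm|b-b'|_1^2T^{1-2\gamma}$.

Let $y=n$ in the first case and $y=m$ in the second.

- For $\mathcal B_1$ take $T=\lceil y^{1/(2\gamma+1)}\rceil$. Neighbouring hypotheses have divergence at most $C\lambda^2$. By (B.3), the squared distance between two hypotheses is at least $c\lambda^2T^{-3}$ times their Hamming distance. Assouad's lemma gives the lower bound $cT^{-2}\ge cy^{-2/(2\gamma+1)}$.
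- For $\mathcal B_2$ take $T=\lceil y^{1/(2\gamma-1)}\rceil$. The divergence is at most $C\lambda^2$. Le Cam's lemma and (B.3) give the lower bound $cT^{-1}\ge cy^{-1/(2\gamma-1)}$.

The first case uses a single error density, so it also proves the claim on $\mathcal R_n$.

*Step 3: the term in $nm$.* If $\gamma=1$, then $(nm)^{-1/3}\le N^{-2/3}$ and Step 2 suffices. So let $\gamma>1$. Let $T$ be the smallest even integer that is at least $T_0\vee(nm)^{1/(4\gamma-1)}$, where $T_0$ is a large constant.

Put $\mathcal I:=\{T+1,\dots,5T-1\}$. For $\omega\in[-1,1]^{\mathcal I}$ let $s_l:=\iota^l\omega_l$ if $l\in\mathcal I$, let $s_l:=1$ for all other $l\ge0$, and let $s_{-l}:=\overline{s_l}$. Choose a smooth even function $\rho\ge0$, supported in $[-1,1]$, with $\sum_l\rho(t-l)=1$. Define
$$Z_\omega(t):=\sum_{l\in\mathbb Z}s_l\,\rho(t-l),\qquad\mathrm M_{g_\omega}:=\mathrm M_{g_\circ}Z_\omega .$$

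The function $Z_\omega$ is Hermitian and has bounded derivatives. It equals one unless $T<|t|<5T$. By (B.2), $|g_\omega-g_\circ|\le CT^{1-\gamma}w\le\tau w/2$ if $T_0$ is large. Thus $g_\omega$ is a density, and it is affine in $\omega$.

If $\omega\in\{-1,1\}^{\mathcal I}$, consecutive numbers $s_l$ are unit vectors that are equal or orthogonal. At the two ends of $\mathcal I$ this holds because $T+1$ and $5T-1$ are odd. Each value $Z_\omega(t)$ is a convex combination of two consecutive $s_l$, so $2^{-1/2}\le|Z_\omega|\le1$. Hence (B.1) holds.

Let $F_\pm$ have density $p_T\pm\lambda\psi_0$. Let $P_\pm$ be the law of both samples under $(F_\pm,g_\omega)$, averaged over uniform signs $\omega$. On the support of $\mathrm M_{p_T}$ we have $Z_\omega=1$. On the support of $\mathrm M_{\psi_0}$ the map $\omega\mapsto Z_\omega$ is linear. Therefore
$$F_\pm*g_\omega=p_T*g_\circ\pm\lambda\psi_0*g_\omega\qquad\text{and}\qquad F_-*g_\omega=F_+*g_{-\omega}.$$
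It follows that each of the two samples has the same marginal law under $P_+$ as under $P_-$. The densities at $\omega=0$ do not depend on the sign of the hypothesis either.

The translates of $\rho$ have bounded overlap. By (B.2), the assumptions of Lemma 4.1 thus hold with
$$\beta_Y=C\lambda^2nT^{-2\gamma},\qquad\beta_U=CmT^{-2\gamma},\qquad D\le4T .$$
Take as first sample the one with the larger $\beta$. The product measure $Q$ in that lemma is then the same for $P_+$ and $P_-$, and
$$\mathrm{KL}(P_\pm\|Q)\le C\lambda^2nm\,T^{1-4\gamma}\le C\lambda^2 .$$
For small $\lambda$, Pinsker's inequality shows that $P_+$ and $P_-$ have total variation distance at most $\frac12$. By (B.3), $\|\mathrm M_{F_+}-\mathrm M_{F_-}\|_{\mathrm v}^2\ge c\lambda^2/T$. Le Cam's lemma, applied to the two mixtures, gives the lower bound $c/T\ge c(nm)^{-1/(4\gamma-1)}$. ∎

## C Proofs of Section 5

**Proof of Proposition 5.1.** We may assume $N\ge8$, since the constant estimator $1$ has risk at most $L$. Section 3 uses (o.s.) only for $|t|\le N$, so the class $\mathcal G^\gamma(L)$ may be enlarged accordingly. Both $\kappa$ and the first constant in (3.3) can be chosen uniformly in $\gamma\in[1,\bar\gamma]$.

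Put $t_0:=N^{1/(4\bar\gamma)}$. Truncate $-\log|\widehat{\mathrm M}_U^{(1)}(t_0)|/\log t_0$ to $[1,\bar\gamma]$, round it down to the grid $1+\mathbb N_0/\log N$, and call the result $\widehat\gamma$. Since $|\mathrm M_U(t_0)|\ge L^{-1}N^{-1/4}$, Hoeffding's inequality gives $|\widehat{\mathrm M}_U^{(1)}(t_0)/\mathrm M_U(t_0)|\in[\frac12,2]$ with probability at least $1-4e^{-c\sqrt N}$. On this event,
$$\langle t\rangle^{|\widehat\gamma-\gamma|}\le A:=e(2L)^{4\bar\gamma}\qquad\text{for }|t|\le N .$$

Apply Definition 3.4 with parameters $(\widehat\gamma,AL)$ to the sample from $Y$ and the second half of the error sample. On the event above, the first bound in (3.3) holds conditionally on $\widehat\gamma$. Each of its summands is within a constant factor of the summand for $(\gamma,n,m)$. Off the event, the loss outside $B_0$ is bounded by a constant, and the estimator on $B_0$ does not depend on $\widehat\gamma$. Since $e^{-c\sqrt N}\le C/N$, the claim follows. ∎

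**Proof of Theorem 5.3.** Put $\eta_j^2:=T^{2\gamma-1}/N+T^{4\gamma-1}/(Nm)$. This is $\epsilon_j^2$ for the sample sizes $(N,m)$. By the second inequality in (3.3), it suffices to show that $B_j$ contributes at most

$$C\min\big\{\eta_j^2,\ T^{-1}\eta_j\sqrt{\log N},\ T^{-1}\big\}\tag{C.1}$$

to the risk. For $j=0$ this is Lemma 2.2. For $j\ge1$ the third bound is immediate, and it settles the bands with $T>N$, where $\eta_j\ge1$.

On any other band put $d:=\mathrm M_X-\mathrm M_{H_j}$. Integrating the inequality (5.1) over $x$ with respect to $F$ gives

$$cT^{-2\gamma}\|d\|_j^2\le\int_{B_j}\mu|d|^2dt\le\Big|\int_{B_j}\big((\widehat\zeta-\zeta)-(\widehat\mu-\mu)\mathrm M_{H_j}\big)\overline d\,dt\Big|+\frac1N.\tag{C.2}$$

We have the decompositions

$$\widehat\zeta-\zeta=\overline{\widehat{\mathrm M}{}_U^{(1)}}\xi_Y+\mathrm M_Y\overline{\xi_U^{(1)}},\qquad\widehat\mu-\mu=\operatorname{Re}\Big(\overline{\widehat{\mathrm M}{}_U^{(1)}}\xi_U^{(2)}+\mathrm M_U\overline{\xi_U^{(1)}}\Big).\tag{C.3}$$

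On $B_j$ both have second moment at most $C(T^{-2\gamma}+m^{-1})/N=CT^{1-4\gamma}\eta_j^2$. The Cauchy–Schwarz inequality in (C.2) yields $\mathbb E\|d\|_j^2\le CT^2\eta_j^2$. This is the first bound in (C.1).

For the second bound we may assume $\eta_j\sqrt{\log N}\le1$, which implies $T\log N\le N$. Put
$$\|f\|_*:=\sup_{x\in\mathbb R}\Big|\int_{B_j}f(t)e^{\iota2\pi tx}dt\Big| .$$
This norm is invariant under conjugation. Both $\overline d$ and $\mathrm M_{H_j}\overline d$ are transforms of signed measures of total variation at most two. So the right-hand side of (C.2) is at most $2\|\widehat\zeta-\zeta\|_*+2\|\widehat\mu-\mu\|_*+1/N$.

Up to conjugation, each product in (C.3) has the form $\phi\xi$, where $\xi$ is a centred empirical transform independent of $\phi$. Here $|\phi|\le1$ and $\mathbb E\|\phi\|_j\le C\sqrt T(T^{-\gamma}+m^{-1/2})$. The moment conditions give $\mathbb E|(\phi\xi)'(t)|\le C$.

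Let $G(x):=\int_{B_j}\phi\xi\,e^{\iota2\pi tx}dt$. Integration by parts shows $\mathbb E\sup_{|x|>N^2}|G(x)|\le C/N$. Since $|G'|\le CN^2$, the remaining supremum is within $C/N$ of a maximum over $O(N^5)$ grid points. Conditionally on $\phi$, apply Bernstein's inequality at each grid point as in (A.2), and take a union bound. This gives
$$\mathbb E\|\phi\xi\|_*\le C\,\mathbb E\|\phi\|_j\Big(\sqrt{\frac{\log N}N}+\frac{\sqrt T\log N}N\Big)+\frac CN\le CT^{1-2\gamma}\eta_j\sqrt{\log N},$$
where we used $T\log N\le N$ and $1/N\le T^{1-2\gamma}\eta_j^2$. By (C.2), $\mathbb E\|d\|_j^2\le CT\eta_j\sqrt{\log N}$. This is the second bound in (C.1). ∎
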